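# CONVERGENCE AND COMPLEXITY AT THE BOUNDARY OF THE BALL OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the cost of the best algorithm for a non-linear equation must grow as the starting point approaches the boundary of a ball of convergence. We count worst-case evaluations of $(F,F')$ by deterministic algorithms which know neither the normalized Lipschitz constant $A_2$ nor the radius $\Gamma$. In a finite-dimensional real normed space the largest ball is given by $A_2\Gamma=1/2$. At relative distance $\delta$ from its boundary, reducing the error by a factor $\varepsilon$ costs $\lg\lg(1/\varepsilon)+\Theta(\lg\lg(1/\delta))$ evaluations. In Newton's ball $A_2\Gamma\le 1/3$ the growth in $\delta$ can be removed in every real Banach space. In one three-dimensional space it cannot be removed for any number larger than $1/3$.

## 1. INTRODUCTION

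Traub and Woźniakowski [77] showed that Newton iteration converges in a ball of radius $\Gamma$ about a simple zero if $A_2\Gamma<1/3$, and that this number is sharp. (See also Rheinboldt [78].) They also found that its complexity can grow like $\lg(1/\delta)$ at distance $\delta$ from the boundary of the critical ball. They conjectured that every superlinear iteration suffers some such growth in its own ball.

We ask the corresponding question about the problem instead of the iteration. *In which balls is the growth forced on every algorithm, and how fast must it be?*

Earlier work on enlarging Newton's domain or bounding its cost has a different aim. Kung [76] studies the cost of obtaining starting points, and Polyak and Tremba [20] study step sizes. Lower bounds in terms of the residual and the conditioning are given by Yudin and Gasnikov [26]. They also discuss a bound of Shi and Wang with a term $\lg\lg(1/\varepsilon)$; such terms are familiar, see Renegar [87]. Bounds exponential in the dimension are known for other classes, see Sikorski [84] and Su, Zhang and Zhao [26]. We know of no bound, valid for all algorithms, in terms of the distance to the boundary.

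The results are as follows. Section 2 gives the model and shows that in finite dimensions the optimal convergence number over all algorithms is $1/2$. The algorithm which attains it pays only $O(\lg\lg(1/\delta))$ extra evaluations near the boundary.

Section 3 shows that this rate is optimal in every real Banach space. Its coefficient is exactly one for scalar equations, and exponential in the dimension for the worst norm.

Section 4 treats smaller balls. For $A_2\Gamma\le1/3$, six damped steps remove the growth in every real Banach space. Between $1/3$ and $1/2$ the answer depends on the norm. There is no growth for finite-dimensional strictly convex or polyhedral norms, or in the plane. For symmetric $2\times2$ matrices with the spectral norm, every algorithm suffers it. Thus Newton's number $1/3$ is exactly the limit of bounded complexity, if all norms are admitted.

Our hard operators depend on $\delta$. The results therefore do not settle the conjecture above in its literal form, which asks for one fixed operator.

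## 2. CONVERGENCE IN THE LARGEST BALL

Let $X\neq\{0\}$ be a real Banach space and let $F:X\to X$ be continuously differentiable. Let $\alpha$ be a simple zero, so that $F(\alpha)=0$ and $F'(\alpha)$ has a bounded inverse. Put $J=\{x:\|x-\alpha\|\le\Gamma\}$ and

$$A_2=A_2(\Gamma)=\sup_{x,y\in J,\ x\ne y}\frac{\|F'(\alpha)^{-1}\{F'(x)-F'(y)\}\|}{2\|x-y\|}.$$

For $0\le\delta\le1/4$, the class $\mathcal P(r,\delta)$ consists of the problems $(F,\alpha,x_0)$ such that, for some $\Gamma$,

$$A_2\Gamma\le r,\qquad 0<e_0=\|x_0-\alpha\|\le(1-\delta)\Gamma. \tag{2.1}$$

We may take $\Gamma=e_0/(1-\delta)$ and, after a translation, $x_0=0$. No bound is imposed on $F$ outside $J$.

An *algorithm* is any deterministic rule which chooses points adaptively, evaluates the pair $(F,F')$ at each, and names an approximation $\tilde x$. It may use all earlier answers. It is not told $A_2$, $\Gamma$ or $e_0$.

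For $0<\varepsilon\le1/2$, let $\operatorname{comp}(r,\delta,\varepsilon)$ be the least number of evaluations with which some algorithm guarantees $\|\tilde x-\alpha\|\le\varepsilon e_0$ on $\mathcal P(r,\delta)$. Combinatory cost is not counted. With $\lg$ the logarithm to base 2, we write

$$t=\lg(1/\varepsilon),\qquad L=\lg\lg(1/\delta).$$

Whenever $L$ appears, $\delta>0$. The letter $C$ denotes constants which are absolute unless a dependence is shown.

**Theorem 2.1**

If $\dim X=N<\infty$ then

$$\operatorname{comp}(1/2,\delta,\varepsilon)\le\lceil\lg t\rceil+17^N(5\lceil L\rceil+12)+1. \tag{2.2}$$

If $N=1$ then

$$\operatorname{comp}(1/2,\delta,\varepsilon)\le\lceil\lg t\rceil+\lceil L\rceil+18. \tag{2.3}$$

We need three lemmas, in which (2.1) holds with $r\le1/2$. Write

$$\mathcal N(x)=x-F'(x)^{-1}F(x),\qquad S=S(x)=\|\mathcal N(x)-x\|,\qquad E=\|\mathcal N(x)-\alpha\|,$$

and $e=\|x-\alpha\|$, $\rho=A_2e$. Note that $2\rho\le e/\Gamma$.

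**Lemma 2.1**

If $x\in J$ and $\rho<1/2$, then $F'(x)$ is invertible and

$$S-E\ge(1-2\rho)(S+E), \tag{2.4}$$

$$(1-2\rho)S\le e\le2S,\qquad E\le\frac{\rho e}{1-2\rho}. \tag{2.5}$$

**Proof**

Move $\alpha$ to the origin and put $G=F'(\alpha)^{-1}F$. Then $\|G'(x)-I\|\le2\rho<1$, so $F'(x)$ is invertible. For $y=\mathcal N(x)$ we have $G(x)+G'(x)(y-x)=0$. Hence

$$-y=\int_0^1\Big[\{G'(\lambda x)-I\}y+\{G'(x)-G'(\lambda x)\}(y-x)\Big]\,d\lambda .$$

Taking norms gives $E\le\rho(E+S)$, which is (2.4). Now (2.5) follows from $S-E\le e\le S+E$. ∎

In particular,

$$\|x-\alpha\|\le\lambda e_0,\quad \lambda\le\tfrac12\quad\Longrightarrow\quad\|\mathcal N(x)-\alpha\|\le\lambda^2e_0. \tag{2.6}$$

So once the error has been halved, $\lceil\lg t\rceil$ Newton steps complete the computation.

Near the boundary, $S(x_0)$ determines $e_0$ only to within a factor $2/\delta$. The next lemma takes the square root of this uncertainty. Search by geometric means before Newton iteration was used for scalar equations by Ye [94]. Here the mean is taken with the length of a Newton step.

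**Lemma 2.2**

Let $\|v\|=1$ and $\|v-\alpha/e_0\|\le1/8$. Suppose $\sigma\le e_0\le K\sigma$ with $K\ge6$, and let $S=S(\sigma v)$. Put $\sigma'=\sigma$ if $S\le\sigma$, and $\sigma'=\sqrt{\sigma S/2}$ otherwise. Then

$$\sigma'\le e_0\le\sqrt{6K}\,\sigma'.$$

**Proof**

At $x=\sigma v$ we have $e_0-\sigma\le e\le e_0-7\sigma/8$. Hence $1-2\rho\ge\sigma/(2e_0)$, and (2.5) gives

$$S\le2e_0^2/\sigma,\qquad e_0\le2S+\sigma.$$

If $S\le\sigma$ then $e_0\le3\sigma$. Otherwise $\sigma'\le e_0$ and $e_0^2\le3S\cdot K\sigma=6K\sigma'^2$. ∎

A search in a wrong direction may find another zero of $F$, so we need a way to reject it. For non-zero $z,z'$ put

$$\theta=\frac{\|z-z'\|}{\|z\|+\|z'\|},\qquad m=\frac{\|z'\|z+\|z\|z'}{\|z\|+\|z'\|}.$$

Then $\theta\le1$, $\|m-z\|=\theta\|z\|$ and $\|m-z'\|=\theta\|z'\|$. To *compare* $z$ and $z'$ is to evaluate at $m$. We say that $z$ *wins* if $F'(m)$ is invertible and $\|\mathcal N(m)-z\|<S(m)$, and likewise for $z'$.

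**Lemma 2.3**

At most one of $z,z'$ wins. If $m\in J$ and

$$\|z-\alpha\|<(1-2A_2\|m-\alpha\|)\,\|m-\alpha\|, \tag{2.7}$$

then $z$ wins.

**Proof**

The point $m$ lies on the segment from $z$ to $z'$, so the first claim follows from convexity of the norm. For the second, apply (2.4) at $m$:

$$\|\mathcal N(m)-z\|\le E+\|z-\alpha\|<E+(1-2\rho)(S+E)\le S. \qquad ∎$$

**Proof of Theorem 2.1**

*Search.* Evaluate at $x_0=0$. By (2.5), $\sigma=\delta S(0)$ satisfies $\sigma\le e_0\le(6/\delta)\sigma$.

Choose a $1/8$-net of the unit sphere with at most $17^N$ points. For each $v$ in the net, starting from this $\sigma$, apply the rule of Lemma 2.2 $\lceil L\rceil$ times. Each application replaces $K/6$ by its square root. For the $v$ nearest to $\alpha/e_0$ we end with $\sigma\le e_0\le12\sigma$.

One of the four numbers $\frac43 2^i\sigma$, $0\le i\le3$, is then within $e_0/3$ of $e_0$. The corresponding point $\frac432^i\sigma v$ is within $e_0/3+e_0/8<e_0/2$ of $\alpha$.

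For every $v$, make $\lceil L\rceil+2$ Newton steps from each of its four points. Drop any branch which becomes undefined or ends at $0$. This leaves at most $4\cdot17^N$ candidates. By (2.6) one of them, $z$, satisfies

$$\|z-\alpha\|\le\delta^4e_0\le\eta e_0,\qquad\eta=\delta/32 .$$

*Elimination.* While two candidates have $\theta\ge1/10$, compare them and discard one which does not win. In any comparison involving $z$,

$$\frac{e_0}{12}\le\Big(\frac{1-\eta}{10}-\eta\Big)e_0\le\|m-\alpha\|\le(1+2\eta)e_0\le\Big(1-\frac\delta2\Big)\Gamma .$$

The right side of (2.7) is therefore at least $\delta e_0/24>\eta e_0$, and $z$ is never discarded.

At the end every survivor $z'$ has $\|z'-z\|\le\frac29\|z\|$, so $\|z'-\alpha\|\le e_0/2$. Apply (2.6) to any survivor. Counting evaluations gives (2.2).

For $N=1$, (2.4) shows that $\mathcal N(x)-x$ has the sign of $\alpha-x$. Thus the right direction $v$ is known. After the $\lceil L\rceil$ search steps, the point $\sigma v$ has error at most $11e_0/12$.

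At such points $S/12\le e\le2S$. The step from $x$ to $x+(\mathcal N(x)-x)/12$ therefore multiplies the error by at most $23/24$. Seventeen such steps halve it, and (2.3) follows. ∎

**Definition 2.1**

The *convergence number of the space*, $r_c(X)$, is the supremum of those $r$ for which one algorithm produces a sequence converging to $\alpha$ whenever $A_2\Gamma\le r$ and $e_0<\Gamma$.

**Corollary 2.1**

If $\dim X=N<\infty$ then $r_c(X)=1/2$. One algorithm, told neither $\delta$ nor $\varepsilon$, reaches and keeps accuracy $\varepsilon e_0$ on $\mathcal P(1/2,\delta)$ within $C\,17^N(L+\lg t)$ evaluations.

**Proof**

Run the algorithm of Theorem 2.1 with both parameters equal to $2^{-2^j}$, for $j=1,2,4,8,\ldots$. The runs up to $j$ cost at most $C\,17^Nj$. All runs with $j\ge\max(L,\lg t)$ give the required accuracy.

For the converse, choose a vector $h$ and a functional $\ell$ with

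$$\ell(h)=\|\ell\|=\|h\|=1. \tag{2.8}$$

The operator $F(x)=x-\ell(x)h+(\ell(x)^2-1)h$ has the zeros $\pm h$, each with $A_2=1/2$. If $r>1/2$ and $\Gamma=2r$, then $x_0=0$ is interior to both balls. No sequence converges to both zeros. ∎

## 3. COMPLEXITY NEAR THE BOUNDARY OF THE LARGEST BALL

We now show that the term $L$ cannot be avoided, and that it adds to the usual term $\lg t$.

**Theorem 3.1**

In every real Banach space $X\ne\{0\}$,

$$\operatorname{comp}(1/2,\delta,\varepsilon)\ge\lg t+L-C .$$

The first lemma supplies operators which look linear near $x_0$.

**Lemma 3.1**

Let $\ell$ be a functional of norm one and let $d,\tau>0$. Let $\alpha$ and $w$ satisfy

$$\ell(\alpha)=\|\alpha\|=d+\tau,\qquad 0<c=\ell(w)=\|w\|\le1.$$

Let $\psi'$ be Lipschitz with constant 2, and let $\psi(s)=\max(s,0)^2$ for $s\le1$. Then $\alpha$ is a simple zero of

$$H(x)=x-\alpha-w+\psi\Big(\frac{\ell(x)-\tau}{d}\Big)w, \tag{3.1}$$

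and $A_2(\Gamma)\le1/(2d+d^2)$ for every $\Gamma$.

**Proof**

We have $H(\alpha)=0$ and $H'(\alpha)x=x+(2/d)\ell(x)w$. This operator is invertible and multiplies $w$ by $1+2c/d$. The operator $H'(x)-H'(y)$ has its range in the span of $w$ and has norm at most $2c\|x-y\|/d^2$. Hence

$$A_2\le\frac{c}{d^2(1+2c/d)}\le\frac1{2d+d^2}. \qquad ∎$$

The second lemma is a resisting oracle in the manner of Nemirovsky and Yudin [83]. Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-1/2,1/2]$ and has support in $(-1,1)$.

**Lemma 3.2**

Let $0<\eta\le1/10$. Suppose that in each round $k=1,2,\ldots$ an opponent names at most three real numbers. We can respond with smooth functions $\phi_k$ and nested intervals $I_k=[b_k-\beta_k,b_k+\beta_k]$ such that

(i) $\phi_k$ is supported in $(-1/2,1/2)$, and $|\phi_k|,|\phi_k'|,|\phi_k''|\le\eta$;

(ii) $\phi_k\equiv b_k\ge0$ on $I_k$, and $2^{-C(\eta)2^k}\le\beta_k\le1/2$;

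(iii) $I_k$ contains no number named so far, and all later functions agree with $\phi_k$ outside $I_k$.

In a round where nothing is named, there are two responses whose values $b_k$ differ by at least $\beta_k$.

**Proof**

Put $\kappa=\eta/\max|\chi''|\le1/10$, $\phi_0=0$, $b_0=0$ and $\beta_0=1/2$. Define

$$\beta_k=\frac{\kappa\beta_{k-1}^2}{9},\qquad b_k=b_{k-1}+a,\qquad\phi_k(s)=\phi_{k-1}(s)+a\,\chi\Big(\frac{s-b_{k-1}}{\beta_{k-1}}\Big),$$

where $a\in\{0,3\beta_k,6\beta_k,9\beta_k\}$. The four possible intervals $I_k$ are disjoint and lie in the middle half of $I_{k-1}$. One of them avoids the named numbers.

The added term has second derivative at most $\eta$ in modulus, and it is supported where $\phi_{k-1}$ is constant. So $|\phi_k''|\le\eta$, and the rest of (i) follows by integration. Finally $\kappa\beta_k/9=(\kappa/18)^{2^k}$. ∎

**Proof of Theorem 3.1**

Take $h,\ell$ as in (2.8) and $\eta=1/10$. For $\phi=\phi_k$ put

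$$F_\phi(x)=x-h-\phi(\ell(x)-1)\,h.$$

This operator has the zero $(1+b_k)h$, with derivative $I$ there, and $A_2\le\eta/2$. It therefore gives a problem in $\mathcal P(1/10,\delta)$. It equals $x-h$ where $\ell(x)\le1/2$.

Run a correct algorithm. At each evaluation point with $\ell(x)>1/2$, play a round of Lemma 3.2 naming $\ell(x)-1$. Answer all evaluations from the current $F_\phi$. By (iii), later rounds do not alter these answers.

Suppose $k$ rounds are played. One further round gives two operators which fit all the answers and whose zeros are at least $\beta_{k+1}$ apart. Hence $\beta_{k+1}\le3\varepsilon$, so

$$k\ge\lg t-C. \tag{3.2}$$

Since $\varepsilon\le1/2$, the output also satisfies $\|\tilde x\|\ge1/2$. From now on $\phi=\phi_k$.

For integers $j$ with $4\le j\le L-1$, put

$$d_j=32\cdot2^{-2^j},\qquad W_j=[d_j^2/4,\ 5d_j].$$

There are at least $L-5$ such $j$. The intervals $W_j$ are disjoint subsets of $(0,1/2)$, and $1000\delta\le d_j\le2^{-11}$. We claim that for each $j$ some evaluation point has $\ell(x)\in W_j$. With (3.2), this proves the theorem.

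Suppose the claim fails for some $j$. Put

$$d=d_j,\qquad\tau=d^2/4,\qquad\alpha=(d+\tau)h,\qquad w=h-\alpha .$$

Let $\psi$ be the $C^1$ function which vanishes outside $[0,4]$ and has second derivative $2,-2,2$ on $(0,1),(1,3),(3,4)$ respectively. Define

$$F(x)=F_\phi(x)+\psi\Big(\frac{\ell(x)-\tau}d\Big)w. \tag{3.3}$$

The added term is supported where $\ell(x)\in W_j$, so $F$ fits all the answers.

Since $\delta\le d/1000$, we have $\Gamma=(d+\tau)/(1-\delta)\le d+d^2/2$. Thus $\ell\le3d$ on $J$, and $F$ agrees there with (3.1). Lemma 3.1 gives $A_2\Gamma\le1/2$.

So $(F,\alpha,0)$ belongs to $\mathcal P(1/2,\delta)$, and correctness requires $\|\tilde x\|\le\frac32(d+\tau)<1/2$. This is a contradiction. ∎

**Remark 3.1**

The bound (3.2) alone holds for all $r\ge1/10$, and also for $\delta=0$.

Theorem 3.1 does not depend on wild behavior outside $J$. The two non-linear terms in (3.3) are multiples of $h$ supported on disjoint intervals of $\ell(x)$, and the bound of Lemma 3.1 holds for $F$ on all of $X$. The theorem thus remains true if $A_2$ is defined by a supremum over the whole space. ∎

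By (2.3), the coefficient of $L$ in Theorem 3.1 is exact for $N=1$. We next show that an exponential coefficient in (2.2) is necessary for some norms.

**Theorem 3.2**

For each $N\ge2$ there is an $N$-dimensional space in which, for all $\delta$ and $\varepsilon$,

$$\operatorname{comp}(1/2,\delta,\varepsilon)\ge\lg t-C+\frac1{18}\exp\Big(\frac{N-1}{32}\Big)(L-5).$$

**Proof**

The unit ball will have many spikes, an idea used for illumination problems by Naszódi [16].

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^{N-1}$. Let $\Omega$ be a maximal set of unit vectors with $|\langle\omega,\omega'\rangle|\le1/4$ for distinct members. By maximality, the sets $\{y:|\langle y,\omega\rangle|>1/4\}$ cover the unit sphere.

A cap $\{\langle y,\omega\rangle\ge s\}$ of the unit sphere of $\mathbb R^n$ has normalized measure at most $\exp(-ns^2/2)$; see Ball [97, Lemma 2.2]. Hence

$$|\Omega|\ge\tfrac12\exp((N-1)/32).$$

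Write $x=(\xi,y)\in\mathbb R\times\mathbb R^{N-1}$ and $u_\omega=(1,\omega)$. Let the unit ball $B$ be the convex hull of the points $\pm u_\omega$ and the points $(\pm1,y)$ with $|y|\le1/4$. Take $\ell(x)=\xi$ and $h=(1,0)$.

Repeat the preceding proof, now with $\alpha=(d+\tau)u_\omega$ and $w=h-\alpha$. Since $d$ is small, $\|w\|=\ell(w)$, so Lemma 3.1 applies. Call the resulting ball $J_{j,\omega}$.

For every pair $(j,\omega)$, some evaluation point lies in $J_{j,\omega}$ and has $\xi\in W_j$. Otherwise, multiply the added term in (3.3) by a smooth cutoff which equals 1 on $J_{j,\omega}$ and vanishes near the evaluation points outside it. This gives the same contradiction as before.

It remains to show that a point with $\xi\in W_j$ lies in at most nine of the balls $J_{j,\omega}$. Consider the convex cone

$$\mathcal C=\Big\{(\xi,y):\ |y|\le\sqrt{8/3}\,\langle y,\omega\rangle,\ \ \xi\le\tfrac83\langle y,\omega\rangle\Big\}.$$

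Every generator $(\xi',y')\ne u_\omega$ of $B$ has $|y'|\le1$ and $\mu=\langle y',\omega\rangle\le1/4$. Therefore

$$|\omega-y'|^2\le2(1-\mu)\le\tfrac83(1-\mu)^2,\qquad1-\xi'\le2\le\tfrac83(1-\mu).$$

It follows that $u_\omega-B\subset\mathcal C$.

Let $x\in J_{j,\omega}$ with $\xi\in W_j$, and put $\gamma=\delta\Gamma$. Then $x+\gamma u_\omega\in\mathcal C$ and $\gamma\le d^2/500\le\xi/125$. With $P=\langle y,\omega\rangle$, the second inequality defining $\mathcal C$ gives $P\ge45\gamma>0$. The first then gives

$$|y|\le1.64(P+\gamma)+\gamma\le\sqrt3\,P .$$

If this holds for $p$ members of $\Omega$, then

$$\frac{p}{\sqrt3}\le\Big|\sum\omega\Big|\le\sqrt{p+\frac{p(p-1)}4},$$

whence $p\le9$. Each $W_j$ thus accounts for at least $|\Omega|/9$ evaluations. Add (3.2). ∎

We have not determined the coefficient of $L$ for the Euclidean norm, and we propose

**Conjecture 3.1**

In every real Hilbert space, $\operatorname{comp}(1/2,\delta,\varepsilon)\le\lg t+CL$.

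## 4. COMPLEXITY IN SMALLER BALLS

We first show that the logarithmic growth found by Traub and Woźniakowski can be removed, even on the boundary where Newton iteration may cycle.

**Theorem 4.1**

In every real Banach space,

$$\operatorname{comp}(1/3,0,\varepsilon)\le\lceil\lg t\rceil+7.$$

**Proof**

For $k=0,\ldots,5$ put

$$x_{k+1}=x_k+\lambda_k(\mathcal N(x_k)-x_k),\qquad\lambda_k=\frac2{k+4}.$$

We use the standard residual estimate for a damped step (see Polyak and Tremba [20]). The step sizes are borrowed from the conditional gradient method.

Normalize so that $\alpha=0$, $\Gamma=e_0=1$ and $A_2\le1/3$. Put $G=F'(\alpha)^{-1}F$. By (2.5), $\mathcal N$ maps $J$ into itself. Hence $x_k\in J$ and $S(x_k)\le2$.

Taylor's formula gives $\|G(x)-x\|\le\|x\|^2/3$ on $J$. For $g_k=\|G(x_k)\|$ it also gives

$$g_0\le\tfrac43,\qquad g_{k+1}\le(1-\lambda_k)g_k+\tfrac43\lambda_k^2 .$$

Since $(k+3)(k+5)\le(k+4)^2$, induction yields $g_k\le16/(3(k+4))$. Therefore

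$$\|x_6\|-\tfrac13\|x_6\|^2\le\tfrac8{15}<\tfrac9{16},$$

which implies $\|x_6\|<3/4$. By (2.5), one Newton step brings the error below $3/8$. Now use (2.6). ∎

The number $1/3$ cannot be increased. Let $Y$ be $\mathbb R^3$ with

$$\|x\|=|\xi_1|+|y|,\qquad x=(\xi_1,\xi_2,\xi_3),\quad y=(\xi_2,\xi_3),$$

where $|y|$ is the Euclidean norm. This is the spectral norm of the matrix $\begin{pmatrix}\xi_1+\xi_2&\xi_3\\ \xi_3&\xi_1-\xi_2\end{pmatrix}$.

**Theorem 4.2**

In $Y$, for every $r\in(1/3,1/2]$,

$$\operatorname{comp}(r,0,\varepsilon)=+\infty,\qquad\operatorname{comp}(r,\delta,\varepsilon)\ge L-C(r).$$

Both statements remain true if $F$ is required to have exactly one zero in $Y$.

**Proof**

We construct two problems whose balls meet only near a segment. The direction of the segment is kept hidden from the algorithm.

*The two operators.* Let $u_1,u_2,u_3$ be the coordinate vectors, and let $\eta\le1/10$ be chosen below. Apply Lemma 3.1 with

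$$\ell(x)=\xi_1+\xi_2,\qquad\tau=\eta,\qquad d=1-\eta,\qquad\psi(s)=\max(s,0)^2.$$

Let $H_1$ correspond to $(\alpha,w)=(u_1,u_2)$ and $H_2$ to $(\alpha,w)=(u_2,u_1)$. Since $\ell(H_i(x))$ is a strictly increasing function of $\ell(x)$, the only zero of $H_i$ is $u_i$.

For $\phi=\phi_k$ and $b=b_k$ from Lemma 3.2, define the bijections

$$T_1(x)=x-\phi(\xi_1-1)u_1,\qquad T_2(x)=x-\chi(2\xi_2-2)\,\phi(\xi_3)\,u_3 .$$

Put $F_i=H_i\circ T_i$. The only zeros of $F_1$ and $F_2$ are respectively

$$\alpha_1=(1+b,0,0),\qquad\alpha_2=(0,1,b),$$

and $T_i'(\alpha_i)=I$. Where $\|x\|\le\eta$, both operators have value $x-u_1-u_2$ and derivative $I$.

The map $T_i-I$ and its first two derivatives are $O(\eta)$, with absolute constants. By the chain rule and Lemma 3.1, $F_i$ has $A_2(2)\le1/3+O(\eta)$.

We may assume $\delta\le\eta$, by enlarging $C(r)$. Then

$$\Gamma_i=\frac{\|\alpha_i\|}{1-\delta}\le\frac{1+\eta}{1-\eta}.$$

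Fix $\eta=\eta(r)$ so small that $A_2(\Gamma_i)\Gamma_i\le r$. Let $J_i$ be the ball of radius $\Gamma_i$ about $\alpha_i$.

*The answers.* At each evaluation point, play a round of Lemma 3.2. Name $\xi_1-1$, $\xi_3$ and, if $\xi_2\ne0$, the slope $\xi_3/\xi_2$. Answer from $F_1$ if

$$|y|\le\xi_1+2\delta, \tag{4.1}$$

and from $F_2$ otherwise. Later rounds do not change the answers.

Suppose the algorithm uses at most $n$ evaluations. Complete $n$ rounds, and put $b=b_n$, $\beta=\beta_n$. No evaluation point is $\alpha_1$ or $\alpha_2$. Assume that

$$7\sqrt\delta\le\eta\beta. \tag{4.2}$$

We claim that every evaluation point in $J_i$ received the answer of $F_i$.

A point of $J_1$ has $|\xi_1-1-b|+|y|\le1+b+2\delta$, which implies (4.1). This proves the claim for $i=1$.

Now let an evaluation point in $J_2$ satisfy (4.1). With $\omega=(1,b)$ we have

$$|\xi_1|+|y-\omega|\le|\omega|+2\delta. \tag{4.3}$$

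Together with (4.1) this gives $|y|+|y-\omega|\le|\omega|+4\delta$. So $y$ lies in an ellipse with foci $0,\omega$ and minor semi-axis $\sqrt{2\delta|\omega|+4\delta^2}$. Hence

$$|\xi_3-b\xi_2|\le2\sqrt\delta.$$

The named slope lies outside $I_n$, so $|\xi_3-b\xi_2|\ge\beta|\xi_2|$. It follows that $|\xi_2|$ and $|\xi_3|$ are at most $2\sqrt\delta/\beta$.

By (4.3), $|\xi_1|\le|y|+2\delta$. Thus $\|x\|\le7\sqrt\delta/\beta\le\eta$. At such a point $F_1$ and $F_2$ give the same answer, and the claim is proved.

*Completion.* Suppose an evaluation point $x^*\notin J_i$ was answered from $F_j$, $j\ne i$. Join $F_i(x^*)$ to $F_j(x^*)$ by a smooth path $g:[0,1]\to Y\setminus\{0\}$. Let $\zeta:Y\to[0,1]$ be smooth, equal to 1 near $x^*$, and supported in a small ball about $x^*$. Replace $F_i$ by

$$g(\zeta)+(1-\zeta)\{F_i-F_i(x^*)\}+\zeta\{F_j-F_j(x^*)\}.$$

If the ball is small enough, this creates no zero and changes nothing on $J_i$ or near the other evaluation points.

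Do this at each such point. We obtain two problems in $\mathcal P(r,\delta)$, each with one zero, which both fit all the answers. But

$$\|\alpha_1-\alpha_2\|=\|\alpha_1\|+\|\alpha_2\|,$$

so no output is within $\varepsilon\|\alpha_i\|$ of $\alpha_i$ for both $i$.

Therefore (4.2) fails for a correct algorithm. This is impossible if $\delta=0$. If $\delta>0$, it gives $7\sqrt\delta>\eta\,2^{-C(\eta)2^n}$, so $n\ge L-C(r)$. ∎

**Remark 4.1**

The theorem extends to real square matrices of any order at least two with the spectral norm. Taking the symmetric part of the leading $2\times2$ block is a projection $\Pi$ of norm one onto $Y$, and we may use the operators $F(\Pi x)+x-\Pi x$.

Unlike Theorem 3.1, Theorems 3.2 and 4.2 use the freedom which (2.1) leaves to $F$ outside $J$. ∎

The unit sphere of $Y$ contains a curved family of segments, and some such feature is necessary. Call a norm *tame* if, near each point of the unit sphere which is not an extreme point of the ball, it is the maximum of finitely many linear functionals of norm at most one. Strictly convex norms, polyhedral norms and all norms on $\mathbb R^2$ are tame.

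**Theorem 4.3**

If $X$ is finite-dimensional with a tame norm and $r<1/2$, then

$$\operatorname{comp}(r,0,\varepsilon)\le\lg t+C(X,r).$$

**Proof**

Evaluate at $x_0=0$ and rescale so that $p=\mathcal N(0)$ has norm one. Put $\gamma=1-2r$. By (2.4), $\alpha$ lies in

$$B_p=\{z:\|z-p\|\le1-\gamma\}.$$

All points of $B_p$ have norm at least $\gamma$.

Let $\mathcal Q$ be the set of pairs $(z,z')$ with $\theta\ge1/10$ which lie in a common $B_p$, for some unit vector $p$. This set is compact. For each pair in $\mathcal Q$ we claim that there is $\eta\in(0,\gamma^2/50]$ such that

$$\|m-a\|\le\|a\|\quad\text{whenever }a\text{ is within }2\eta\text{ of }z\text{ or }z'. \tag{4.4}$$

If $\theta<1$, this follows by continuity. Suppose $\theta=1$, and put

$$u=\frac{z}{\|z\|},\qquad u'=\frac{z'}{\|z'\|},\qquad v=\frac{z-z'}{\|z\|+\|z'\|}.$$

The point $m$ is a multiple of $u+u'$. It is non-zero because it lies in $B_p$. Hence the unit vector $v$ is a proper convex combination of the distinct unit vectors $u$ and $-u'$.

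Near $v$, the norm is therefore $\max_if_i$, where $\|f_i\|\le1$ and we may assume that every $f_i(v)=1$. Then $f_i(u)=f_i(-u')=1$, so $f_i(m)=0$.

For $a$ near $z$, the vector $a-m$ is near $\|z\|v$. Thus $\|a-m\|=\max_if_i(a)\le\|a\|$. For $a$ near $z'$, apply the same argument to $m-a$. This proves (4.4).

Cover $\mathcal Q$ by finitely many products of two balls, each product centered at a pair in $\mathcal Q$ and having that pair's radius $\eta$. Let $\eta_*$ be the least radius used, or $\gamma^2/50$ if $\mathcal Q$ is empty. As candidates take an $\eta_*$-net of $B_p$, whose size depends only on $X$ and $r$.

Eliminate as in Theorem 2.1, with one change. Instead of comparing $(z,z')$, compare the center $(\bar z,\bar z')$ of a product which contains it. Discard a candidate whose substitute does not win.

Let $z$ be a candidate within $\eta_*$ of $\alpha$. Then $\|\bar z-\alpha\|\le2\eta$, and (4.4) shows that the evaluation point $\bar m$ lies in $J$. The right side of (2.7) is at least $\gamma(\gamma/10-2\eta)>2\eta$. So $\bar z$ wins, and $z$ survives.

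Since $\eta_*\le e_0/50$, every final survivor is within $e_0/2$ of $\alpha$. Finish by (2.6). ∎

**Definition 4.1**

The *bounded complexity number of the space* is

$$r_b(X)=\sup\{r:\operatorname{comp}(r,0,1/2)<\infty\}.$$

**Corollary 4.1**

In every real Banach space $X\ne\{0\}$ we have $1/3\le r_b(X)\le1/2$. For finite-dimensional tame norms $r_b(X)=r_c(X)=1/2$, whereas

$$r_b(Y)=1/3<1/2=r_c(Y).$$

Three is the least dimension in which $r_b$ and $r_c$ differ. ∎

The following theorem collects the bounds, using Remark 3.1 for the term $\lg t$.

**Theorem 4.4**

For deterministic algorithms in a real Banach space $X\ne\{0\}$:

(i) $\operatorname{comp}(1/3,\delta,\varepsilon)=\lg t+O(1)$, uniformly in $X$, $\delta$ and $\varepsilon$.

(ii) For fixed $r\in(1/3,1/2)$ and fixed $\varepsilon$, the complexity stays bounded as $\delta\to0$ if $X$ is finite-dimensional and tame. It is $\Theta(\lg\lg(1/\delta))$ if $X=Y$.

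(iii) For fixed finite-dimensional $X$, as $\delta\to0$ and uniformly in $\varepsilon$,

$$\operatorname{comp}(1/2,\delta,\varepsilon)=\lg\lg(1/\varepsilon)+\Theta(\lg\lg(1/\delta)).$$

In dimension one it equals $\lg\lg(1/\varepsilon)+\lg\lg(1/\delta)+O(1)$.

## REFERENCES

Ball [97] — Ball, K., "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

Kung [76] — Kung, H. T., "The Complexity of Obtaining Starting Points for Solving Operator Equations by Newton's Method," in *Analytic Computational Complexity*, edited by J. F. Traub, Academic Press, 1976.

Naszódi [16] — Naszódi, M., "A Spiky Ball," *Mathematika*, 62 (2016), 630–636.

Nemirovsky and Yudin [83] — Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

Polyak and Tremba [20] — Polyak, B. and Tremba, A., "New Versions of Newton Method: Step-Size Choice, Convergence Domain and Under-Determined Equations," *Optim. Methods Softw.*, 35 (2020); arXiv:1703.07810.

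Renegar [87] — Renegar, J., "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials," *J. Complexity*, 3 (1987), 90–113.

Rheinboldt [78] — Rheinboldt, W. C., "An Adaptive Continuation Process for Solving Systems of Nonlinear Equations," *Banach Center Publ.*, 3 (1978), 129–142.

Sikorski [84] — Sikorski, K., "Optimal Solution of Nonlinear Equations Satisfying a Lipschitz Condition," *Numer. Math.*, 43 (1984), 225–240.

Su, Zhang and Zhao [26] — Su, H., Zhang, L. and Zhao, J., "First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information," arXiv:2609.06946, 2026.

Traub and Woźniakowski [77] — Traub, J. F. and Woźniakowski, H., "Convergence and Complexity of Newton Iteration for Operator Equations," Dept. of Computer Science Report, Carnegie-Mellon University, 1977; *J. ACM*, 26 (1979), 250–258.

Ye [94] — Ye, Y., "Combining Binary Search and Newton's Method to Compute Real Roots for a Class of Real Functions," *J. Complexity*, 10 (1994), 271–280.

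Yudin and Gasnikov [26] — Yudin, N. and Gasnikov, A., "Optimal Gauss–Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems," arXiv:2612.00355, 2026.
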